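# Direct Estimation of Vector Autoregressions without Sparsity: A Phase Transition at $d=3T$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector autoregression (VAR) with more series than time points is usually estimated under a sparsity assumption. We ask how well the entries of the transition matrix can be estimated when only a bound $\rho$ on its spectral norm is available. For a Gaussian VAR of dimension $d$ and length $T$ with known noise covariance, the answer changes at $d=3T$. If $d\le\gamma T$ with $\gamma<3$, and $\rho$ is below an explicit constant depending on $\gamma$, a tuning-free polynomial-time estimator attains the rate $T^{-1/2}$ for each entry and $(\log d/T)^{1/2}$ for all entries at once. If $d\ge3T$, no estimator attains the rate $T^{-1/2}$, for any fixed $\rho>0$. With unknown noise covariance this rate is already impossible at $d=T$. For every $\rho<1$, consistent estimation is possible exactly when $d\le T^{1+o(1)}$. In higher dimensions the minimax error has order $\rho^{4k-1}$ when $\log d/\log T$ lies between $1+1/k$ and $1+1/(k-1)$.

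## 1 Introduction

Vector autoregressions are a standard description of interacting time series in economics, finance and brain imaging. Individual entries of the transition matrix are of particular interest, because they determine Granger causality. We observe $X_1,\dots,X_T\in\mathbb R^d$, $d\ge2$, from the stationary process

$$X_t=AX_{t-1}+Z_t,\qquad Z_t\sim N_d(0,I_d)\ \text{independently},\qquad \|A\|_2\le\rho<1. \tag{1.1}$$

A known noise covariance can be reduced to the identity by whitening.

Least squares is well understood when $T$ is a large multiple of $d$ (Simchowitz et al., 2018), but it has no unique solution when $d>T$. In that range the literature imposes structure, most often sparsity, both for estimation (Basu and Michailidis, 2015; Kock and Callot, 2015) and for inference (Krampe et al., 2023).

Han, Lu and Liu (2015) estimated $A$ directly from the Yule–Walker equation and argued that $\|A\|_2$ governs the accuracy. Their entrywise bound has order $(1-\|A\|_2)^{-1}(\log d/T)^{1/2}$ and does not involve the number of nonzero coefficients. It does carry induced $L_1$ norms of the transition matrix and of the inverse covariance matrix, each of which can have order $\sqrt d$ for dense $A$. This raises the question of what the spectral norm alone guarantees.

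We study the minimax error

$$R(d,T,\rho)=\inf_{\widehat A}\ \sup_{\|A\|_2\le\rho}\ \max_{i,j}\ \{E(\widehat A_{ij}-A_{ij})^2\}^{1/2}.$$

The main results are summarized below, with $\rho$ fixed and $T\to\infty$.

| Dimension | Range of $\rho$ | Minimax error |
|---|---|---|
| $d\le\gamma T$, $1\le\gamma<3$ | $(1-\rho)^2>\frac{1+\sqrt\gamma}{1+\sqrt3}$ | $O(T^{-1/2})$ |
| $3T\le d\le T^{1+o(1)}$ | all $\rho\in(0,1)$ | $R\to0$, but $\sqrt T R\to\infty$ |
| $d=T^{\alpha+o(1)}$, $1+\frac1k<\alpha<1+\frac1{k-1}$ | all $\rho\in(0,1)$ | of order $\rho^{4k-1}$ |

Thus a dense, weakly dependent VAR can have almost three times as many series as time points and still be estimated entrywise at the parametric rate. The reason is that the covariance of the regressors is itself a function of $A$. The Lyapunov equation expressing this fact gives many formulas for $A$ in terms of autocovariances, and a suitable average of them is much less noisy than the Yule–Walker formula.

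The closest earlier work concerns dense regression with independent observations. Bradic et al. (2022) showed that sparsity of a precision row governs inference on one coefficient. Lu (2026) studied minimax estimation of a linear functional with unknown design covariance and proportionally more variables than observations. For symmetric $A$, Chen et al. (2022) used the identity $A=\Sigma_1-\Sigma_3$ between autocovariances, which fails without symmetry.

Several of our tools are borrowed. Estimating products of covariance matrices by U-statistics goes back to Robins et al. (2008) and Kong and Valiant (2018). The latter combined it with polynomial approximation to obtain consistency from sublinear samples, and our consistency statement adapts their idea. The lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011) and second moments of spiked models (Perry et al., 2018). The new ingredients are a series for $A$ that remains estimable up to $d=3T$, and functionals on trees which show that the constant $3$ and the exponent $4k-1$ cannot be improved.

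Section 2 gives notation, Section 3 constructs the estimator, and Section 4 states the results. Section 5 discusses their limits. The proofs are in the appendices.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. Constants $C$ may change from line to line. Put $B=A^{\mathrm T}$ and $\Sigma_m=EX_{t+m}X_t^{\mathrm T}$, so that $\Sigma=\Sigma_0=\sum_{j\ge0}A^jB^j$. The Yule–Walker and Lyapunov equations are

$$\Sigma_m=A^m\Sigma,\qquad \Sigma_{-m}=\Sigma B^m\quad(m\ge0),\qquad \Sigma=I+A\Sigma B. \tag{2.1}$$

Let $S_0=\Sigma-I$ and $S_m=\Sigma_m$ for $m\ne0$. With $\sigma=(1-\rho)^{-2}$,

$$\sum_{m\in\mathbb Z}\|\Sigma_m\|\le\sigma,\qquad \sum_{m\in\mathbb Z}\|S_m\|\le\sigma-1. \tag{2.2}$$

A *word* is a nonempty sequence $w=(m_1,\dots,m_k)$ of integers, called its letters. We write $|w|=k$ and $S_w=S_{m_1}\cdots S_{m_k}$. For a formal series $\sum_wc_wS_w$ and $\beta>0$, define

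$$\|c\|_{(\beta)}^2=\sum_w\beta^{|w|}c_w^2 .$$

The risk $R(d,T,\rho)$ is nondecreasing in $d$, since independent white noise coordinates can be appended to the data.

## 3 Methods and Algorithms

We first estimate each product $S_w$. Let $K=\lceil\log T\rceil$ and $\ell=K^4$. In $\{1,\dots,T\}$ place as many intervals $I_1,\dots,I_N$ of $\ell$ points as possible, with $K^2$ points separating them from each other and from the ends. For $|m|\le K$ and $|w|=k\le K$, set

$$Y_m^{(b)}=\frac1\ell\sum_{t\in I_b}X_{t+m}X_t^{\mathrm T}-1\{m=0\}I,\qquad 
\widehat S_w=\frac{(N-k)!}{N!}\sum_{b_1,\dots,b_k\ \text{distinct}}Y^{(b_1)}_{m_1}\cdots Y^{(b_k)}_{m_k}.$$

We call the observations within distance $K$ of $I_b$ the $b$th *window*.

To motivate the next step, take $A=0$ and $d=\gamma T$. An off-diagonal entry of $\sum c_w\widehat S_w$ then has variance about $\|c\|_{(\gamma)}^2/d$. We therefore want a series for $A$ with $\|c\|_{(\gamma)}<\infty$. The Yule–Walker series $S_1\sum_j(-S_0)^j$ has this property only for $\gamma<1$.

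For $m,n\ge1$ let $G_{m,n}=A^m\Sigma B^n$. The Lyapunov equation gives

$$A^m=S_m-G_{m+1,1},\qquad B^n=S_{-n}-G_{1,n+1}. \tag{3.1}$$

Let $Q=(\Sigma+2I)^{-1}$. Multiply $\Sigma=\Sigma Q\Sigma+Q\Sigma+\Sigma Q$ by $A^m$ on the left and $B^n$ on the right, and apply (3.1). This gives

$$G_{m,n}=3S_mQS_{-n}-G_{m+1,1}QS_{-n}-S_mQG_{1,n+1}. \tag{3.2}$$

We iterate this identity. Regard $Q$ as the formal series $\sum_{j\ge0}(-1)^j3^{-j-1}S_0^j$, and define

$$G^{(0)}_{m,n}=3S_mQS_{-n},\qquad G^{(r+1)}_{m,n}=-G^{(r)}_{m+1,1}QS_{-n}-S_mQG^{(r)}_{1,n+1}. \tag{3.3}$$

Let $c^*_w$ be the coefficients of $S_1-\sum_{r\ge0}G^{(r)}_{2,1}$. The estimator is

$$\widehat A=\sum_{|w|\le K}c_w^*\widehat S_w,\quad\text{with each entry clipped to }[-1,1]. \tag{3.4}$$

If $N\le K$, set $\widehat A=0$. The words in $G^{(r)}_{2,1}$ have exactly $r+2$ nonzero letters, each of modulus at most $r+2$, in one of $2^r$ patterns. Hence (3.4) uses at most $3^{K+1}$ words, all with letters in $[-K,K]$.

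For $d\le3T$, the estimator can be computed in randomized polynomial time by color coding (Alon et al., 1995). Color the windows independently with $k$ colors. Dynamic programming over sets of colors computes the part of $\widehat S_w$ with distinct colors, using $2^kN$ matrix products. Multiplying by $k^k/k!\le e^k$ makes it conditionally unbiased for $\widehat S_w$. The proof of Lemma A.2 bounds terms in absolute value, so with independent windows each entry of this version has second moment at most $C^k=T^{O(1)}$. Averaging $T^{O(1)}$ colorings therefore preserves the bounds below.

## 4 Theoretical Properties

The first theorem gives the parametric rate without any condition on sparsity or on $L_1$ norms.

**Theorem 4.1.** *Let $1\le\gamma<3$, and let $\rho>0$ satisfy*

$$1+\sqrt\gamma<(1+\sqrt3)(1-\rho)^2. \tag{4.1}$$

*There is $C=C(\gamma,\rho)$ such that, for all $d\le\gamma T$ and all $\|A\|_2\le\rho$, the estimator (3.4) satisfies*

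$$\max_{i,j}E(\widehat A_{ij}-A_{ij})^2\le\frac CT,\qquad E\|\widehat A-A\|_{\max}^2\le\frac{C\log d}T .$$

In particular, each entry has a uniformly valid confidence interval of length $O(T^{-1/2})$. One can also threshold $\widehat A$ at any level $h\gg(\log d/T)^{1/2}$. With probability tending to one, this reports no false Granger link and finds the sign of every entry exceeding $2h$ in modulus, however many weak links there are.

The constant $3$ is optimal among all estimators.

**Theorem 4.2.** *For every $\rho\in(0,1)$,*

$$\lim_{T\to\infty}\ \inf_{d\ge3T}\sqrt T\,R(d,T,\rho)=\infty .$$

The next result shows that knowledge of the noise covariance is responsible for the whole range $T\le d<3T$.

**Proposition 4.3.** *Let $R^*$ be the minimax error when $Z_t\sim N_d(0,\Psi)$, with $\Psi$ unknown and $\|\Psi-I\|\le\rho$. For every $\rho\in(0,1)$, $\inf_{d\ge T}\sqrt T\,R^*(d,T,\rho)\to\infty$.*

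We next let $d$ be polynomially larger than $T$.

**Theorem 4.4.** *For each integer $k\ge1$ there are constants $c_k,C_k>0$, depending only on $k$, with the following property. Fix $\rho\in(0,1)$, and let $T\to\infty$ with $\log d/\log T\to\alpha<\infty$.*

*(a) If $k\alpha>k+1$, then $\liminf R(d,T,\rho)\ge c_k\rho^{4k-1}$.*

*(b) If $(k-1)\alpha<k$, then $\limsup R(d,T,\rho)\le C_k\rho^{4k-1}$. The same bound holds for the loss $\|\cdot\|_{\max}$.*

The error therefore has order $\rho^3$ for $\alpha>2$, order $\rho^7$ for $3/2<\alpha<2$, order $\rho^{11}$ for $4/3<\alpha<3/2$, and so on. Truncating the Yule–Walker series at degree $k$ gives only $\rho^{2k+1}$.

**Corollary 4.5.** *For every $\rho\in(0,1)$, $R(d,T,\rho)\to0$ as $T\to\infty$ if and only if $\limsup\log d/\log T\le1$.*

## 5 Discussions

The results support the view of Han, Lu and Liu that the spectral norm controls accuracy. Once sparsity is removed, it determines the order of the limiting error.

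The threshold $3$ is sharp in the limit of weak dependence. For a fixed small $\rho$, we place the critical ratio between $\{(1+\sqrt3)(1-\rho)^2-1\}^2$ and $3$, and we do not determine its exact value. We also leave open the exact rate for $d/T\ge3$, the threshold for higher lags, and the case of an unknown diagonal noise covariance. The estimator is designed to establish what is attainable, and we make no claim about its performance in small samples.

## A Proofs of Main Results

### A.1 Proof of Theorem 4.1

We need one algebraic and one probabilistic lemma.

**Lemma A.1.** *For $0<\beta<3$, $\|c^*\|_{(\beta)}^2=\beta+3\beta^2/(3-\beta)$. If $\sigma<2$, then $\sum_wc^*_wS_w$ converges absolutely to $A$.*

*Proof.* By induction, every word in $G^{(r)}_{m,n}$ starts with a letter at least $m$ and ends with a nonzero letter. The two terms in the recursion (3.3) thus have disjoint supports, since their first letters are at least $m+1$ and exactly $m$, respectively. Within either term, each word arises from only one concatenation. As $\|Q\|_{(\beta)}^2=1/(9-\beta)$,

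$$\|G^{(r)}_{m,n}\|_{(\beta)}^2=\frac{9\beta^2}{9-\beta}\Big(\frac{2\beta}{9-\beta}\Big)^r .$$

Different values of $r$ give different numbers of nonzero letters, so these squared norms add. Including $\|S_1\|_{(\beta)}^2=\beta$ proves the formula.

The coefficients $c_w^*$ are therefore bounded, and (2.2) gives absolute convergence when $\sigma<2$. In that case $\rho<1/2$. Since $\|QS_{-n}\|$ and $\|S_mQ\|$ are at most $\rho$, the remainder after $r$ iterations of (3.2) has norm at most $(2\rho)^r\|\Sigma\|\to0$. Finally, $A=S_1-G_{2,1}$ by (3.1). $\square$

**Lemma A.2.** *Suppose the windows are independent, each with its stationary law, and put $D=\max(d,T)$. Let $T$ be large, $k\le K$, and $q\le K^2$ be even. For unit vectors $u,v$ and coefficients indexed by $w\in\{-K,\dots,K\}^k$,*

$$\Big\|\sum_wc_w\,u^{\mathrm T}(\widehat S_w-S_w)v\Big\|_{L_q}\le C\sqrt{\frac qD}\Big(\sum_wc_w^2\Big)^{1/2}\Big(\sigma\sqrt{D/T}+\sigma-1\Big)^k .$$

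*Proof.* Normalize $\sum c_w^2=1$. Write $Y_m^{(b)}=S_m+V_m^{(b)}$ and expand the product. Fix the $j\ge1$ positions carrying a factor $V$, and fix the letters at the other positions. After dividing by the product of $\|S_m\|$ over those other positions, the resulting term is

$$W=\frac{(N-j)!}{N!}\sum_{b_1,\dots,b_j\ \text{distinct}}\ \sum_{m_1,\dots,m_j}c'_{m_1\dots m_j}\,u^{\mathrm T}M_0V^{(b_1)}_{m_1}M_1\cdots V^{(b_j)}_{m_j}M_jv .$$

Here the $M_i$ are deterministic, $\|M_i\|\le1$, and $\sum(c')^2\le1$. By (2.2) and the binomial theorem, it suffices to prove

$$\|W\|_{L_q}\le C\sqrt{q/D}\,(\sigma\sqrt{D/T})^j. \tag{A.1}$$

*Diagrams.* Each factor $V$ has two Gaussian slots, which we join by a *time edge*. Slots separated by one of $M_1,\dots,M_{j-1}$ are joined by a *space edge*. The $q$ copies of $W$ thus form $q$ paths.

Wick's formula writes $EW^q$ as a sum over perfect matchings of the $2qj$ slots. No slot is matched within its own path, because the factors are centered and use distinct windows. Together with the time edges, a matching forms cycles. Together with the space edges, it forms cycles and open paths. Every cycle contains at least two edges of its type. We may therefore write the numbers of time and space cycles as

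$$qj/2-\Delta_1\quad\text{and}\quad q(j-1)/2-\Delta_2,\qquad \Delta_1,\Delta_2\ge0 .$$

Call an edge *good* if it lies in a cycle with exactly two edges of its type. At most $6\Delta_1$ time edges and $6\Delta_2$ space edges are bad. Put $\Delta=\Delta_1+\Delta_2$.

*The contribution of one matching.* Summing over coordinates gives a trace for each space cycle and a bilinear form for each open path. The result is bounded by a factor $D$ per space cycle and a factor $\|\Sigma_h\|$ per matched pair at lag $h$.

Summing over the windows and times in a time cycle with $l$ factors gives at most $T\omega_l(\pm m_1\pm\dots\pm m_l)$. Here the $m_i$ are the letters on that cycle, and $\omega_l$ is the $l$-fold convolution of $h\mapsto\|\Sigma_h\|$. Its total mass is at most $\sigma^l$.

It remains to sum over letters. Fix those on bad time edges, in at most $(3K)^{6\Delta_1}$ ways, and fix the argument of each $\omega_2$. Each remaining free letter occurs in exactly two copies of $c'$. By Lemma B.2(i), the product of the $|c'|$ then sums to at most one.

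For large $T$, the normalization of each copy is at most $\{(N-K)\ell\}^{-j}\le2T^{-j}$. The matching therefore contributes at most

$$\big\{2D^{-1/2}(\sigma\sqrt{D/T})^j\big\}^q\,\{(3K)^6/T\}^{\Delta}.$$

*The number of matchings.* Deleting $b$ bad edges cuts the paths into $q+b$ segments. The matching maps good edges to good edges, so it maps each segment onto another segment, in one of at most two orientations. The number of matchings with a given $\Delta$ is thus at most

$$\sum_{b\le6\Delta}(2qj)^b(2q+2b)^{(q+b)/2}\le(2q)^{q/2}(Cqj)^{9\Delta}.$$

Since $qj\le K^3$, the sum over $\Delta$ is geometric with ratio tending to zero. This proves (A.1). $\square$

*Proof of Theorem 4.1.* For $g\ge1$ we have $\operatorname{Cov}(X_g\mid X_0)\succeq I$. The mutual information between $X_0$ and $X_g$ is therefore at most $\frac12\operatorname{tr}(A^g\Sigma B^g)\le d\sigma\rho^{2g}$. Consecutive windows are at least $K^2-2K$ apart. By the Markov property and Pinsker's inequality, their joint law is within $O(T^{-2})$ of the product law in total variation whenever $\log d=O(\log T)$. The loss is bounded after clipping, so we may assume that the windows are independent.

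Condition (4.1) implies $\sigma-1<(\sqrt3-1)/2<e^{-1}$. By Lemma A.1 and (2.2), the words longer than $K$ contribute at most $Ce^{-K}\le C/T$ to $A$.

By (4.1) we can also choose $\beta<3$ with $\sigma\sqrt\gamma+\sigma-1<\sqrt\beta$. Lemma A.1 gives $\sum_{|w|=k}(c_w^*)^2\le C\beta^{-k}$. Summing Lemma A.2 over $k\le K$ yields

$$\|\widehat A_{ij}-A_{ij}\|_{L_q}\le C\sqrt{q/T}.$$

Take $q=2$ for the first claim and $q=2\lceil\log d\rceil$ for the second. Bounded values of $T$ are absorbed in $C$. $\square$

### A.2 Proof of Theorem 4.2

We first construct a linear functional that is large on $A$ and small on all products of autocovariances. For this purpose, regard $A,B$ as noncommuting symbols and put

$$S_0=\sum_{j\ge1}A^jB^j,\qquad S_m=A^m(1+S_0),\qquad S_{-m}=(1+S_0)B^m\quad(m\ge1).$$

Read $A$ as an opening bracket and $B$ as a closing bracket. A balanced bracket string $\pi$ encodes an ordered rooted tree, with one non-root vertex for each bracket pair. Let $h(v)$ be the height of a vertex $v$, and let $\deg v$ be its number of children.

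Let $\lambda_0,\lambda_1,\dots$ be linear functionals on $\mathbb R[x]$ with $\lambda_h(1)=1$ for all $h$, and $\lambda_h(x)=0$ for $h\ge1$. Define

$$\mathcal L(A\pi)=\prod_v\lambda_{h(v)}(x^{\deg v}),$$

and let $\mathcal L$ vanish on all other monomials. Then $\mathcal L(A)=1$. We regard the initial $A$ as the opening bracket of the root.

The *skeleton* of $S_w$ is the monomial left after deleting the factors $S_0$ and $1+S_0$. We have $\mathcal L(S_w)=0$ unless the first letter is positive and the skeleton has the form $A\pi$. In that case each $S_0$ attaches a pendant path to a vertex of the skeleton. Only a path of length one has nonzero weight, because $\lambda_h(x)=0$ for $h\ge1$. Hence

$$\mathcal L(S_w)=\prod_{v\in\text{skeleton}}\lambda_{h(v)}\big(x^{j_v}(1+x)^{i_v}\big). \tag{A.2}$$

Here $j_v$ counts the *items* at $v$, meaning its skeleton children and its letters $0$, while $i_v$ counts the factors $1+S_0$ at $v$.

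The opening bracket of $v$ is followed by a factor $1+S_0$ unless it belongs to the same letter as the opening bracket of its first child. In that case we call the child *glued* on the left. Closing brackets and gluing on the right behave in the same way. Thus $i_v$ equals two minus the number of glued sides at a non-root vertex. At the root, which has no closing bracket, it equals one minus that number.

**Lemma A.3.** *For every $\eta>0$ there is such a functional $\mathcal L$, supported on finitely many monomials, with $\sum_w3^{-|w|}\mathcal L(S_w)^2\le\eta^2$.*

*Proof.* The words in (A.2) correspond bijectively to trees with a sequence of items and a choice of glued sides at each vertex. The length of the word is the number of brackets and zeros, minus the number of gluings.

For $h\ge1$, let $3\varepsilon_h$ be the sum of $3^{-\text{length}}\prod_v\lambda_{h(v)}(\cdot)^2$ over such subtrees rooted at height $h$. The two outer brackets are not counted in the length.

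Write $\varepsilon=\varepsilon_{h+1}$. At a vertex of height $h$, a zero has weight $1/3$, an unglued child has weight $\varepsilon/3$, and a child glued on one side has weight $\varepsilon$. A child glued on both sides is the only item, and it produces the factor $\lambda_h(x)=0$. With $t=(1+\varepsilon)/3$, we obtain

$$3\varepsilon_h=\sum_{j\ge0}t^j\Big[\lambda_h\big(x^j(1+x)^2\big)^2+2\varepsilon\,\lambda_h\big(x^{j+1}(1+x)\big)^2+\varepsilon^2\lambda_h\big(x^{j+2}\big)^2\Big]. \tag{A.3}$$

At all heights $h\ge H$, let $\lambda_h$ be evaluation at zero. Then $\varepsilon_H=1/3$.

We choose the lower functionals recursively. The right side of (A.3) increases with $\varepsilon$, so we may let $\varepsilon\in(0,1/3]$ be any upper bound on $\varepsilon_{h+1}$. Put $y=1/(1+3\varepsilon)$ and

$$\lambda_h(x^j)=(-1)^{j-1}(y+\dots+y^{j-1})\qquad(j\ge1).$$

Then $\lambda_h(x^j(1+x))=(-y)^j$ for $j\ge0$, and $|\lambda_h(x^{j+2})|\le(j+1)y$. So (A.3) is at most

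$$\frac{(1-y)^2+2\varepsilon y^2}{1-ty^2}+\frac{\varepsilon^2y^2(1+t)}{(1-t)^3}
=3\varepsilon-3\varepsilon^2\Big[\frac{8+27\varepsilon}{2+17\varepsilon+27\varepsilon^2}-\frac{3(4+\varepsilon)}{(1+3\varepsilon)^2(2-\varepsilon)^3}\Big].$$

For $\varepsilon\le1/3$ the first fraction in brackets exceeds $1.55$. The second is at most $1.5$, because its denominator is at least $(1+6\varepsilon)(8-12\varepsilon)\ge8+12\varepsilon$.

Since $t\le4/9$, setting $\lambda_h(x^j)=0$ for all sufficiently large $j$ changes (A.3) arbitrarily little. We obtain a finitely supported $\lambda_h$ with

$$\varepsilon_h\le\varepsilon(1-\varepsilon/30).$$

Iterating shows that $\varepsilon_1\to0$ as $H\to\infty$.

At the root take $\lambda_0(x^j)=(-1)^j1\{j\le J\}$. With $t=(1+\varepsilon_1)/3$, the full sum is

$$\frac13\sum_{j\ge0}t^j\Big[\lambda_0\big(x^j(1+x)\big)^2+\varepsilon_1\lambda_0\big(x^{j+1}\big)^2\Big]\le(4/9)^J+\varepsilon_1 .$$

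This is at most $\eta^2$ for large $H$ and $J$. Heights and degrees are bounded on the support of $\mathcal L$, so the support is finite. $\square$

*Proof of Theorem 4.2.* By monotonicity we may take $d=3T$. We fix $\eta\in(0,1)$, then choose small constants $\theta$ and $\tau$ in that order, and finally let $T\to\infty$.

*Step 1: realizing the functional.* Take $\mathcal L$ from Lemma A.3 with $\eta/2$ in place of $\eta$. Lemma B.1, with $l=l_0$, gives a space $\mathcal E$ whose dimension $n$ does not depend on $\theta$. It also gives a matrix $F$ with $\|F\|\le\theta\le\rho/2$, and vectors $e,u$ with $u^{\mathrm T}e=1$ and $Fe=0$.

For monomials $\mu$, define $\mathcal L_\theta(A\mu)=u^{\mathrm T}\mu(F,F^{\mathrm T})e$ and $\mathcal L_\theta(B\mu)=0$. This agrees with $\mathcal L$ when $|\mu|\le l_0$, and is at most $C\theta^{|\mu|-l_0}$ in modulus otherwise. There are $2^r$ monomials of length $r$, and each occurs at most $2^r$ times among all the $S_w$. Hence $\sum_w|\mathcal L_\theta(S_w)-\mathcal L(S_w)|=O(\theta)$. For small $\theta$,

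$$b:=\sum_w3^{-|w|}\mathcal L_\theta(S_w)^2\le\eta^2 .$$

*Step 2: one hidden system.* Let $D/T\to3$ and $\delta=\tau D^{-1/4}$. For $s=\pm1$, consider the VAR on $\mathbb R^2\oplus\mathcal E$ with transition matrix

$$\mathsf A_s=\begin{pmatrix}0&0&\delta e^{\mathrm T}F\\ s\delta^2&0&s\delta u^{\mathrm T}\\0&0&F\end{pmatrix}.$$

Embed $\mathcal E$ in $\mathbb R^D$ by a uniformly random isometry $U$, and put white noise in the orthogonal complement. Let $L_s$ be the likelihood ratio of $T+1$ consecutive observations against white noise, averaged over $U$.

Put $\Lambda=D^{-1/4}I_2\oplus I_n$, and write the centered autocovariances of $\mathsf A_s$ as $\Lambda\bar S_m\Lambda$. In a nonempty monomial in $\mathsf A_s,\mathsf A_s^{\mathrm T}$, the upper left $2\times2$ block is $O(\delta^2)$ and the off-diagonal blocks are $O(\delta)$. These bounds decay geometrically in the length of the monomial. Thus the $\bar S_m$ converge summably as $T\to\infty$. Moreover, $\kappa=\sum_m\|\bar S_m\|$ can be made arbitrarily small by the choice of $\theta$ and $\tau$.

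The $(2,1)$ entry of a nonempty monomial $\mu$ is $s\delta^2\mathcal L_\theta(\mu)+O(\delta^3)$, as one sees by inspecting its first and last factors. Let $P$ project onto $\mathcal E$. Since $\Lambda^2\to P$,

$$H_w:=\lim\ \bar S_{m_1}P\bar S_{m_2}\cdots P\bar S_{m_k}\quad\text{satisfies}\quad (H_w)_{21}=s\tau^2\mathcal L_\theta(S_w). \tag{A.4}$$

The $(1,2)$ entries are the same numbers, indexed by the reversed and negated words. The $(1,1)$ and $(2,2)$ entries are proportional to $\tau^2$ and do not depend on $s$.

Let $U'$ be an independent copy of $U$, and use primes for quantities with sign $s'$. Put $\Xi=I_2\oplus\sqrt D\,U^{\mathrm T}U'$, and let $\mathbf S$ be the block Toeplitz matrix $(\bar S_{t-t'})$. Lemma B.2(ii) gives

$$E_0L_sL_{s'}=E\det\big\{I-D^{-1}\mathbf S(I\otimes\Xi)\mathbf S'(I\otimes\Xi^{\mathrm T})\big\}^{-1/2},$$

where $E_0$ is expectation under white noise.

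The subtracted matrix has size $(n+2)(T+1)$ and norm at most $\kappa^2\|\Xi\|^2/D\le\kappa^2$. The integrand is therefore at most $\exp\{C(n+2)\kappa^2\|\Xi\|^2\}$. By Lemma B.2(iii), it is uniformly integrable for small $\kappa$, and the random block of $\Xi$ converges to a standard Gaussian matrix. Expanding the logarithm of the determinant gives

$$E_0L_sL_{s'}\to E\exp\big\{\tfrac12\langle\Xi,\mathcal K\Xi\rangle\big\},\qquad \mathcal K(Z)=\tfrac13\sum_m\bar S_mZ\bar S_m'^{\,\mathrm T},$$

with all quantities on the right replaced by their limits.

The operator $\mathcal K$ is self-adjoint, since $\bar S_m^{\mathrm T}=\bar S_{-m}$. Let $\Pi Z=PZP$ and $Z_0=I_2\oplus0$. The Gaussian integral equals

$$\det(I-\Pi\mathcal K\Pi)^{-1/2}\exp\Big\{\frac12\sum_{k\ge1}\langle Z_0,\mathcal K(\Pi\mathcal K)^{k-1}Z_0\rangle\Big\}.$$

The determinant factor, which we call $C_\theta$, depends only on $F$ and is at most $2$ for small $\theta$. By (A.4), the exponent is

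$$\frac12\sum_w3^{-|w|}\sum_{i,j\le2}(H_w)_{ij}(H'_w)_{ij}=\tau^4(a+ss'b),$$

where $a<\infty$ depends on neither $\tau$ nor the signs. Consequently

$$E_0(L_+-L_-)^2\to4C_\theta e^{\tau^4a}\sinh(\tau^4b)\le16\tau^4\eta^2$$

for small $\tau$. The two mixtures are thus within $2\tau^2\eta+o(1)$ in total variation.

*Step 3: many hidden systems.* Choose $\tau$ so that $M=1/(8\tau^2\eta)$ is an integer, and put $D=d-2-(M-1)n$. Let $U_1,\dots,U_M$ be disjoint groups of $n$ columns of a Haar orthogonal matrix of size $d-2$. Write $X^{\circ}_t$ for the last $d-2$ coordinates, and put $x_{\nu,t}=U_\nu^{\mathrm T}X_t^{\circ}$. For signs $s_1,\dots,s_M$, define

$$\begin{aligned}
X^\circ_{t+1}&=\sum_\nu U_\nu Fx_{\nu,t}+Z^\circ_{t+1},\\
X_{t+1,1}&=\delta\sum_\nu e^{\mathrm T}Fx_{\nu,t}+Z_{t+1,1},\\
X_{t+1,2}&=\sum_\nu s_\nu(\delta u^{\mathrm T}x_{\nu,t}+\delta^2X_{t,1})+Z_{t+1,2}.
\end{aligned}$$

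This is model (1.1), with $\|A\|\le\theta+O(\delta)\le\rho$ for large $T$.

Compare two sign vectors that differ only at $\nu$. Reveal $X_{0,1}$, all the other frames $U_{\nu'}$, and the entire paths $x_{\nu'}$. Subtract from the first two coordinates all terms indexed by $\nu'\ne\nu$, and project $X^\circ$ onto the complement of the revealed frames.

What remains is part of a sample from Step 2, independent of the revealed paths, with one exception. The second coordinate at time $t$ has the extra shift

$$s_\nu\delta^3\sum_{\nu'\ne\nu}e^{\mathrm T}Fx_{\nu',t-2}.$$

The squared norm of this shift is $O_P(T\delta^6)=o_P(1)$. The variables $Z_{t,2}$ are standard normal and enter no other coordinate, so the shift changes the law by $o(1)$ in total variation. One sign change therefore costs at most $2\tau^2\eta+o(1)$.

By the triangle inequality, the mixtures with all signs positive and all signs negative are within $1/4+o(1)$. They have $A_{21}=\pm1/(8\eta\sqrt D)$. Le Cam's two-point bound gives

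$$\liminf\sqrt T\,R(3T,T,\rho)\ge\frac1{16\sqrt3\,\eta}.$$

Since $\eta$ was arbitrary, the theorem follows. $\square$

### A.3 Proof of Theorem 4.4

*Proof of part (b).* For $\rho>1/2$ the zero estimator suffices. Let $\rho\le1/2$. Iterating $A^m=\Sigma_m-A^{m+1}\Sigma_{-1}$ gives

$$A=\sum_{j=0}^{2k-2}(-1)^j\Sigma_{j+1}\Sigma_{-1}^j+O_k(\rho^{4k-1}).$$

For $j\ge1$, expand $\Sigma_{-1}^j=\Sigma B\{(I+S_0)B\}^{j-1}$. Consider a resulting term of $\Sigma_{j+1}\Sigma_{-1}^j$ with $i$ factors $S_0$. Its norm is $O_k(\rho^{2j+1+2i})$. If $i\ge k-1$, then $j\ge k$, and the term is $O_k(\rho^{4k-1})$.

If $i\le k-2$, substitute $S_0=\Sigma-I$ and use $\Sigma B^m=\Sigma_{-m}$. The term becomes a polynomial of degree at most $i+2\le k$ in the autocovariances.

Thus a fixed polynomial of degree at most $k$ in the $S_m$ approximates $A$ within $C_k\rho^{4k-1}$. Estimate it by the $\widehat S_w$, and clip. By Lemma A.2 and the independence argument for Theorem 4.1, the stochastic error in $\|\cdot\|_{\max}$ is

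$$O\big\{(\max(d,T)^{k-1}T^{-k}\log d)^{1/2}\big\}=o(1).\qquad\square$$

*Proof of part (a).* We build a system in which coordinate 1 directly affects coordinate 2, although every chain of correlations between them passes through $k$ hidden layers.

*Step 1: a functional vanishing on short words.* In (A.2) take

$$\lambda_0(x^j)=(-1)^j,\qquad \lambda_h(x^j)=(-1)^j(1-j)\quad(h\ge1).$$

Then $\lambda_0$ kills multiples of $1+x$, and the other functionals kill multiples of $(1+x)^2$. A skeleton either consists of its root, with $i_v=1$, or has a non-root leaf, with $i_v=2$. Hence $\mathcal L(S_w)=0$ for every word.

Restrict $\mathcal L$ to trees with at most $k$ leaves. Each letter creates at most one leaf, so $\mathcal L(S_w)=0$ still holds for $|w|\le k$. Trees in the support have no non-root vertex with exactly one child. They therefore have height at most $k$ and at most $2k-1$ edges.

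Apply Lemma B.1 with $H=k$, $l_0=4k-2$, $l=2k^2$ and $\theta=\rho/2$. Rescale $u$ to have norm $\rho/2$. Then $u^{\mathrm T}e\ge c\rho^{4k-1}$, where $c>0$ depends only on $k$.

From now on $\Sigma_m$ denotes the autocovariances of $F$. Since $F^{k+1}=0$, a product of at most $k$ of them involves only monomials of length at most $l$. It follows that

$$u^{\mathrm T}\Sigma_{m_1}\cdots\Sigma_{m_j}e=0\qquad(1\le j\le k). \tag{A.5}$$

For $m_1\ge0$, this follows by applying $\mathcal L$ to $A\Sigma_{m_1}\cdots\Sigma_{m_j}$, a combination of words of length at most $k$. For $m_1<0$, it holds because the range of $\Sigma_{m_1}$ is orthogonal to $\mathcal E_0$.

*Step 2: the layers.* Put $\Gamma=\sum_m\Sigma_m=(I-F)^{-1}(I-F^{\mathrm T})^{-1}$. Let $\mathcal V_i$ be spanned by $e$ and all products of at most $i$ matrices $\Sigma_m$ applied to $e$. Then $\Gamma\mathcal V_i\subset\mathcal V_{i+1}$, and (A.5) gives $u\perp\Gamma\mathcal V_{k-1}$.

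Split $\mathcal E$ into the layers $\mathcal V_0$, $\mathcal V_i\ominus\mathcal V_{i-1}$ for $1\le i<k$, and $\mathcal V_{k-1}^\perp$. Each spanning vector above lies in a single $\mathcal E_h$. We can therefore choose an orthonormal basis containing $e$ in which every vector lies in one layer and one $\mathcal E_h$.

Let $x\sim N(0,\Gamma)$, with layers $x^{(0)},\dots,x^{(k)}$, and let $y$ be $u^{\mathrm T}x$ plus an independent standard normal variable. Nonadjacent layers are independent, and $y$ is independent of $(x^{(0)},\dots,x^{(k-1)})$.

Apply Gram–Schmidt in the order $x^{(0)},\dots,x^{(k-1)},y,x^{(k)}$. This gives independent standard normal vectors $z_0,\dots,z_k,z_*$ such that:

- $x^{(0)}$ and $y$ are nonzero multiples of $z_0$ and $z_*$;
- $x^{(i)}$ is linear in $(z_{i-1},z_i)$ for $1\le i<k$;
- $x^{(k)}$ is linear in $(z_{k-1},z_k,z_*)$.

*Step 3: embedding.* Let $D=\lfloor(d-2)/\dim\mathcal E\rfloor$. Define a random isometry $U:\mathcal E\to\mathbb R^d$ that sends $e$ to the first coordinate vector $\mathbf e_1$. It sends each other basis vector $\nu$ to an independent uniform unit vector $\omega_\nu$, supported on its own block of $D$ coordinates among $3,\dots,d$. Put

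$$A_\pm=UFU^{\mathrm T}\pm\mathbf e_2u^{\mathrm T}U^{\mathrm T}.$$

Then $\|A_\pm\|\le\rho$ and $(A_\pm)_{21}=\pm u^{\mathrm T}e$.

Let $P_h$ project onto $\mathcal E_h$, and put $x_t=\sum_hP_hU^{\mathrm T}X_{t-h}$. We have $x_t=Fx_t+\sum_hP_hU^{\mathrm T}Z_{t-h}$. The pairs $(x_t,\pm X_{t+1,2})$ are therefore independent copies of $(x,y)$.

Use $t=0,\dots,T+k$, and write $n=T+k+1$. Stack the $n$ copies of each variable, keeping the notation $z_i,z_*$. Apart from independent noise, the sample is a function of $z_0$, $\pm z_*$, and the $n\times D$ matrices

$$\mathbf x_\nu\omega_\nu^{\mathrm T}+N_\nu(I-\omega_\nu\omega_\nu^{\mathrm T}).$$

Here $\mathbf x_\nu\in\mathbb R^n$ contains the $\nu$th coordinates of the $x_t$, and the $N_\nu$ are independent standard Gaussian matrices.

By rotation invariance, these matrices can be simulated from their Gram matrices $W_\nu$. Each $W_\nu$ is $\mathbf x_\nu\mathbf x_\nu^{\mathrm T}$ plus an independent Wishart matrix with $D-1$ degrees of freedom. Write $W=(W_\nu)$. Since $(z_0,z_*,W)$ and $(-z_0,-z_*,W)$ have the same law, it suffices to prove

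$$\mathrm{TV}\{(z_0,z_*,W),\,(-z_0,z_*,W)\}\to0. \tag{A.6}$$

*Step 4: smoothing the conditional law.* By the Wishart density formula, the law of $(z_0,\dots,z_k)$ given $(z_*,W)$ is the standard Gaussian law tilted by $\exp\sum_\nu\phi_\nu(\mathbf x_\nu)$, where

$$\phi_\nu(\mathbf x)=\tfrac12\|\mathbf x\|^2+\tfrac{D-n-2}2\log\big(1-\mathbf x^{\mathrm T}W_\nu^{-1}\mathbf x\big)_+ .$$

Put $\delta=\sqrt{n/D}\to0$. By Lemma B.2(iv), with probability tending to one, $\|z_*\|^2\le2n$ and $\|W_\nu/D-I\|\le C\delta$ for all $\nu$. We work on this event.

Choose a constant $M$ such that the set $\mathcal G=\{\max_\nu\|\mathbf x_\nu\|^2\le Mn\}$ has untilted probability at least $1-e^{-n}$. With $a=\mathbf x^{\mathrm T}W_\nu^{-1}\mathbf x$, we have

$$\nabla^2\phi_\nu=I-(D-n-2)\Big\{\frac{W_\nu^{-1}}{1-a}+\frac{2W_\nu^{-1}\mathbf x\mathbf x^{\mathrm T}W_\nu^{-1}}{(1-a)^2}\Big\}.$$

This has norm $O(\delta)$ for $\|\mathbf x\|^2\le2Mn$. Also, $\phi_\nu$ and its gradient vanish at zero.

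Let $\chi$ be a smooth function equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $\widetilde\phi_\nu(\mathbf x)=\phi_\nu(\mathbf x)\chi(\|\mathbf x\|^2/(Mn))$, extended by zero. This function is even, is bounded by $C\delta n$, and has Hessian norm at most $C\delta$ everywhere.

The law tilted by the $\widetilde\phi_\nu$ gives $\mathcal G^c$ mass at most $e^{C\delta n-n}$. The true conditional law gives it mass $o_P(1)$, by Markov's inequality. The two laws are proportional on $\mathcal G$, so their total variation distance is $o_P(1)$.

*Step 5: decay across layers.* Group the sum $\sum_\nu\widetilde\phi_\nu$ by layers, as

$$\sum_{i=1}^{k-1}\Phi_i(z_{i-1},z_i)+\Phi_k(z_{k-1},z_k,z_*).$$

Each Hessian has norm at most $\zeta=C\delta\le1/6$. Define $J_k=0$ and

$$J_{i-1}(z_{i-1},z_*)=\log E_{z_i}\exp\{\Phi_i+J_i(z_i,z_*)\}.$$

We claim that, for $i<k$,

$$\|\nabla^2_{z_iz_i}J_i\|\le2\zeta,\qquad\|\nabla^2_{z_iz_*}J_i\|\le(2\zeta)^{k-i}. \tag{A.7}$$

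Use downward induction. The tilted law of $z_i$ in the definition of $J_{i-1}$ has potential with Hessian at least $(1-3\zeta)I\succeq I/2$. By Lemma B.2(v), two vector functions with Lipschitz constants $a_1,a_2$ have cross-covariance of norm at most $2a_1a_2$ under this law.

A second derivative of $J_{i-1}$ is the mean second derivative of the exponent plus the covariance of its first derivatives. This bounds the first Hessian in (A.7), and the mixed Hessian of $J_{k-1}$, by $\zeta+2\zeta^2\le2\zeta$. For $i<k$, the mixed Hessian of $J_{i-1}$ is $\operatorname{Cov}(\nabla_{z_{i-1}}\Phi_i,\nabla_{z_*}J_i)$, which has norm at most $2\zeta(2\zeta)^{k-i}$. This proves (A.7).

The smoothed conditional density of $z_0$ is proportional to $\exp\{-\|z_0\|^2/2+J_0(z_0,z_*)\}$. By evenness, its reflection has the same form with $-z_*$ in place of $z_*$. By (A.7), the gradients of the two log densities differ by at most $2\|z_*\|(2\zeta)^k$. Lemma B.2(v) bounds their Kullback–Leibler divergence by

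$$8n(2\zeta)^{2k}=O(T^{k+1}/d^k)\to0 .$$

Pinsker's inequality proves (A.6), and Le Cam's bound completes the proof. $\square$

### A.4 Proofs of the Remaining Results

*Proof of Proposition 4.3.* Take $d=T$, and repeat Steps 2 and 3 of the proof of Theorem 4.2 with a different hidden system. Let the $x_{\nu,t}$ be independent $N(0,I+\Omega)$ vectors, where $\Omega=\theta\operatorname{diag}(0,1/J,\dots,1)$. Put

$$X_{t,1}=\delta\sum_\nu\mathbf 1^{\mathrm T}x_{\nu,t}+Z_{t,1},$$

and keep the equation for $X_{t+1,2}$. This is a VAR with $\|A\|=O(\delta)$ and $\|\Psi-I\|\le\theta+O(\delta)$.

Now $D/T\to1$, so the weights $3^{-|w|}$ become $1$. Put $g_j=u^{\mathrm T}(I+\Omega)\Omega^j\mathbf 1$. The only possibly nonzero values of $(H_w)_{21}/(s\tau^2)$ are $1+g_0$ for $w=(1)$, and $g_{j-1}+g_j$ for the letter $1$ followed by $j\ge1$ zeros.

By the Vandermonde formula, we can choose $u$ with $\|u\|=O(\theta^{-J})$ and $g_j=(-1)^{j+1}(1-j/J)$ for $0\le j\le J$. Then $g_j=O(\theta^{j-J})$ for $j>J$. Hence $b=1/J+O(\theta^2)$, which is at most $\eta^2$ for large $J$ and then small $\theta$. The rest of the proof is unchanged. $\square$

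*Proof of Corollary 4.5.* Necessity follows from Theorem 4.4(a) and monotonicity in $d$. For sufficiency, note that $A=\Sigma_1\Sigma^{-1}$ and that the spectrum of $\Sigma$ lies in $[1,(1-\rho^2)^{-1}]$. Approximate $1/x$ uniformly on this interval by a fixed polynomial. If $d\le T^{1+o(1)}$, Lemma A.2 shows that the resulting polynomial in $S_0,S_1$ is estimated with vanishing error, as in the proof of Theorem 4.4(b). The approximation error can be made arbitrarily small. $\square$

## B Supporting Lemmas

The first lemma is a finite version of the Fock space construction of a circular element (Voiculescu et al., 1992).

**Lemma B.1.** *Let $\mathcal L$ be supported on monomials $A\pi$, with $\pi$ balanced, of height at most $H$ and length at most $l_0$. Let $l\ge l_0$. There are a finite-dimensional Euclidean space $\mathcal E=\mathcal E_0\oplus\dots\oplus\mathcal E_H$, a unit vector $e\in\mathcal E_0$ and a constant $C$ with the following property. For each $\theta\in(0,1)$, there are a matrix $F$ and a vector $u\in\mathcal E_0$ such that*

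$$\|F\|\le\theta,\qquad F\mathcal E_0=0,\qquad F\mathcal E_h\subset\mathcal E_{h-1},\qquad\|u\|\le C\theta^{-l_0},$$

*and $u^{\mathrm T}\mu(F,F^{\mathrm T})e=\mathcal L(A\mu)$ for every monomial $\mu$ of length at most $l$.*

*Proof.* Take as an orthonormal basis the walks from $0$ with steps $\pm1$ that stay in $[0,H]$ and have length at most $l$. Let $\mathcal E_h$ be spanned by those ending at $h$, and let $e$ be the empty walk.

Join two walks if one extends the other by a step. This graph has maximum degree three. Let $F$ send a walk to $\theta/3$ times the sum of its neighbors that end one level lower. Then $\|F\|\le\theta$.

Read $\mu$ from right to left as a walk, with $B$ going up and $A$ going down. If it leaves $[0,H]$ or does not end at zero, both sides of the required identity vanish. Otherwise $(3/\theta)^{|\mu|}\mu(F,F^{\mathrm T})e$ is that walk plus a combination of shorter walks ending at zero, with coefficients independent of $\theta$.

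The conditions on $u$ thus form a fixed triangular system with unit diagonal. Its right sides are $(3/\theta)^{|\mu|}\mathcal L(A\mu)=O(\theta^{-l_0})$. $\square$

**Lemma B.2.** *The following standard facts hold.*

*(i) (Finner, 1992.) If each summation variable occurs in exactly two of the nonnegative functions $f_1,\dots,f_q$, then $\sum\prod_if_i\le\prod_i(\sum f_i^2)^{1/2}$.*

*(ii) If $M,M'$ are symmetric with norms less than one, the likelihood ratios of $N(0,I+M)$ and $N(0,I+M')$ against $N(0,I)$ have inner product $\det(I-MM')^{-1/2}$.*

*(iii) For fixed $n$ and independent uniform $D\times n$ orthonormal frames $U,U'$, the entries of $\sqrt D\,U^{\mathrm T}U'$ are sub-Gaussian uniformly in $D$. They converge jointly to independent standard normal variables.*

*(iv) (Davidson and Szarek, 2001.) If $N$ is an $n\times D$ standard Gaussian matrix and $n\le D$, then $\|NN^{\mathrm T}/D-I\|\le C\sqrt{n/D}$ with probability at least $1-2e^{-n/2}$.*

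*(v) (Bakry and Émery, 1985.) If $\pi\propto e^{-V}$ and $\nabla^2V\succeq I/2$, then $\operatorname{Var}_\pi f\le2E_\pi\|\nabla f\|^2$ and $\mathrm{KL}(\pi'\|\pi)\le E_{\pi'}\|\nabla\log(d\pi'/d\pi)\|^2$.*
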